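# How the Error of Piecewise Linear Heat Controls on Graded Grids Depends on the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of the 1-d heat equation with terminal observation, box constraints and a regularization parameter $\nu$. Only the control is discretized, by piecewise linear functions on the grid $t_i=T-T(1-i/n)^4$. For this scheme Rösch proved the order $n^{-3/2}$ at fixed $\nu$. We ask how the constant depends on $\nu$. Suppose that the target is reached exactly by a Lipschitz control which stays away from the bounds and is affine near the final time. Then the constant is $O(|\ln\nu|^{11/8})$ as $\nu\to0$. For Rösch's first test example, with zero initial state, the best constant has exactly this order, and the error tends to zero as $n\to\infty$ if and only if $|\ln\nu|=o(n^2)$. Corresponding results hold for every grading exponent greater than 3.

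**Keywords:** *Linear-quadratic optimal control, heat equation, control constraints, graded grids, robust error estimates, exponential sums.*

**MSC 2020:** Primary 49M25, secondary 49N10, 65M15, 93B05

## 1. Introduction

We study the problem

$$
(\mathrm P):\quad \min\ J(u)=\tfrac12\|y(T,\cdot)-y_d\|_Y^2+\tfrac\nu2\|u\|_U^2,\qquad u\in C=\{u\in U:\ a\le u\le b\},
$$

where $y$ solves

$$
y_t=y_{xx}\ \text{ in }(0,T)\times(0,1),\qquad y(0,\cdot)=y^o,\qquad y_x(t,0)=0,\qquad y_x(t,1)=u(t). \tag{1.1}
$$

Here $U=L^2(0,T)$, $Y=L^2(0,1)$, $y^o,y_d\in Y$, $a<b$ and $0<\nu\le1$. Problem $(\mathrm P_n)$ arises when $C$ is replaced by its subset $C_n$ of continuous piecewise linear functions on the grid

$$
t_i=T-T(1-i/n)^\gamma,\qquad i=0,\dots,n. \tag{1.2}
$$

The state is not discretized. We denote the solutions of (P) and $(\mathrm P_n)$ by $\bar u$ and $u_n$.

For $\gamma=4$ and $y_d\in H^2(0,1)$, and under a nondegeneracy condition at $t=T$, Rösch [14, Theorem 2.2] proved

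$$
\|\bar u-u_n\|_U\le c(\nu)\,n^{-3/2}. \tag{1.3}
$$

His tests use $\nu=10^{-2}$ and $\nu=10^{-4}$, and the controls oscillate strongly near $T$. It is natural to ask how small $\nu$ may be before the grid fails, that is, how $c(\nu)$ grows.

The proof in [14] suggests a negative power of $\nu$. It uses an inequality of Casas and Tröltzsch [5] whose constant grows in this way, derivatives of the adjoint state divided by $\nu$, and the number of junction points of $\bar u$. For unreachable targets a negative power can indeed occur, as we show at the end of Section 4.

Under the reachability assumption stated in the abstract, the growth is only logarithmic. We prove (1.3) for $\gamma=4$ with

$$
c(\nu)=c\,(1+|\ln\nu|)^{11/8},
$$

without any hypothesis on the active set of $\bar u$. We also show that the exponent $11/8$ is exact for Example 5.1 of [14] with $y^o=0$.

The role of $\nu$ in error estimates has been studied from two sides. Gaspoz, Kreuzer, Veeser and Wollner [8] obtain quasi-best approximation with a constant $O(\nu^{-1/2})$, which becomes independent of $\nu$ on meshes finer than a power of $\nu$. Von Daniels and Hinze [6] derive robust estimates for the heat equation with distributed observation, and improve them under conditions on the limit control.

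On the side of controllability, Boyer, Hubert and Le Rousseau [4] and Boyer and Hernández-Santamaría [3] construct bounded time-discrete controls with a very small terminal residual. Wang, Yang and Zhang [15] estimate the error of piecewise constant controls for a target ball. The oscillations of minimal-norm null controls are discussed by Münch and Zuazua [13]. We know of no earlier estimate that keeps the order of (1.3) with a constant logarithmic in $\nu$, and of no matching lower bound.

Our proof does not interpolate $\bar u$. We insert time translates of the *discrete* adjoint state into the dual of the *continuous* problem. This leaves a consistency error in which $\nu$ enters only through the local frequency of that adjoint state.

Section 2 contains the optimality conditions and the main results, and Section 3 collects auxiliary results. The upper bound is proved in Section 4. In Section 5 we treat the test example analytically.

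## 2. Optimality conditions and main results

From now on, functions of time are written in the variable $s=T-t$. The nodes become $s_i=T(i/n)^\gamma$, with hat functions $e_i$. We fix $\gamma>3$ and put

$$
\Lambda=1+|\ln\nu|.
$$

Norms and scalar products without subscript are those of $U$ or $Y$. The letter $c$ denotes positive constants independent of $n$ and $\nu$, and $\asymp$ denotes two-sided bounds with such constants.

**Assumption (R):** There is a Lipschitz continuous control $u^\dagger$ whose state satisfies $y(T,\cdot)=y_d$, such that $a+\eta\le u^\dagger\le b-\eta$ for some $\eta>0$, and $u^\dagger$ is affine on some interval $0\le s\le\tau$ with $\tau>0$.

If the box is wide enough, (R) holds for every $y^o$ and every even polynomial $y_d$ of degree at most four. In particular it covers null control and constant temperature targets. To see this, subtract the polynomial solution of the heat equation with final value $y_d$, whose flux is affine in time. Then steer the difference to zero before time $T$ by a smooth control [12].

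Let $\lambda_k=k^2\pi^2$, $\varphi_0=1$ and $\varphi_k=\sqrt2\cos k\pi x$. Write $\hat u(\zeta)=\int_0^\infty e^{-\zeta s}u(s)\,ds$, where controls are extended by zero. The final state for zero initial value, and the adjoint of this map, are

$$
Su=\sum_{k\ge0}\varphi_k(1)\hat u(\lambda_k)\varphi_k,\qquad (S^*g)(s)=\sum_{k\ge0}\varphi_k(1)(g,\varphi_k)e^{-\lambda_ks}. \tag{2.1}
$$

In particular $|\hat u(\lambda_k)|\le\|Su\|$. Under (R),

$$
F(u):=J(u)/\nu=\tfrac12\|u\|^2+\tfrac1{2\nu}\|S(u-u^\dagger)\|^2 .
$$

The variational inequality for $\bar u$ gives

$$
\|u-\bar u\|^2+\nu^{-1}\|S(u-\bar u)\|^2\le2\big(F(u)-F(\bar u)\big)\qquad(u\in C), \tag{2.2}
$$

and $F(\bar u)\le F(u^\dagger)$ gives

$$
\|S(\bar u-u^\dagger)\|\le c\sqrt\nu\le c\,e^{-\Lambda/2}. \tag{2.3}
$$

**Theorem 2.1.** *Let Assumption (R) hold and let $\gamma>3$. There is a constant $c$ such that, for all $n\ge1$ and $0<\nu\le1$,*

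$$
\|\bar u-u_n\|\le c\,\Theta,\qquad \Theta:=\min\Big\{\Lambda^{1+\frac3{2\gamma}}\,n^{-\frac32},\ \big(\Lambda/n^2\big)^{\frac{\gamma}{2\gamma+4}}\Big\}.
$$

*If $\Lambda\le n^2/c$, then also $\|S(\bar u-u_n)\|\le c\sqrt\nu\,\Theta$.*

The data of [14, Example 5.1], completed by $y^o=0$, are

$$
T=1.58,\qquad y^o=0,\qquad y_d=\tfrac12(1-x^2),\qquad a=-10,\qquad b=10. \tag{2.4}
$$

**Theorem 2.2.** *The data (2.4) satisfy Assumption (R). For these data and $\gamma>3$ there is a constant $K$ such that*

$$
\|\bar u-u_n\|\ge K^{-1}\min\{1,\Lambda/n^2\}^{\frac{\gamma}{2\gamma+4}}\qquad\text{whenever } n\ge K \text{ and } \Lambda\ge Kn^{\frac\gamma{\gamma+1}}.
$$

**Corollary 2.3.** *For the data (2.4) and $\gamma>3$,*

$$
\sup_{n\ge1}\ n^{3/2}\|\bar u-u_n\|\asymp|\ln\nu|^{1+\frac3{2\gamma}}\qquad\text{as }\nu\to0 .
$$

*For $\gamma=4$ the exponent is $11/8$. If $\nu=\nu_n$ and $n\to\infty$, then $\|\bar u-u_n\|\to0$ if and only if $|\ln\nu_n|/n^2\to0$.*

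We do not claim that the bound $\Theta$ is attained for $\Lambda<Kn^{\gamma/(\gamma+1)}$.

## 3. Auxiliary results

The first lemma is a classical property of Müntz series.

**Lemma 3.1.** *Let $\theta>0$ and $q(s)=\sum_k q_ke^{-\lambda_ks}$ with $\sum|q_k|<\infty$. Then*

$$
\sup_{s\ge2\theta}\big(|q|+|q'|+|q''|\big)\le c(\theta)\|q\|_{L^1(\theta,2\theta)}.
$$

**Proof.** For every $\epsilon>0$, the functions $e^{-\lambda_ks}$ have a biorthogonal family in $L^2(0,\theta/2)$ with norms $O(e^{\epsilon\lambda_k})$ [7]. The eigenvalue $0$ is included by multiplying with $e^{-s}$. Apply this, with $\epsilon=\theta/4$, to $\int_\theta^{3\theta/2}q(s+r)\,dr$. We get $|q_k|\le ce^{7\theta\lambda_k/4}\|q\|_{L^1(\theta,2\theta)}$, and summation gives the claim. ∎

The next lemma says that decaying exponential sums extrapolate no worse than polynomials. It is in the spirit of the comparison theorems in [2, Chapter 3].

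**Lemma 3.2.** *Let $P(\zeta)=\sum_{k=1}^Np_ke^{-\mu_k\zeta}$ with $\mu_k\ge0$. Let $x_1,\dots,x_N\in\mathbb R$ have mutual distances at least $d$, and let $\alpha\ge1$. If $\operatorname{Re}\zeta\ge x_j$ and $|\zeta-x_j|\le\alpha Nd$ for all $j$, then*

$$
|P(\zeta)|\le(2e\alpha)^N\max_j|P(x_j)|.
$$

**Proof.** We may take the $\mu_k$ distinct and the $x_j$ increasing. The Harish-Chandra–Itzykson–Zuber formula [9, 11] states that

$$
\det(e^{-\mu_kx_j})=c_N\,\Delta(\mu)\Delta(x)\,\Phi(x),\qquad \Phi(x)=\int\exp\Big(-\sum_{j,k}x_j|V_{jk}|^2\mu_k\Big)dV .
$$

Here $c_N\ne0$, $\Delta$ is the Vandermonde determinant, and $dV$ is Haar measure on the unitary group. Both sides are entire in $x$. Replacing one $x_j$ by $\zeta$ does not increase $|\Phi|$. Cramer's rule therefore gives $|P(\zeta)|\le\sum_j|P(x_j)||\ell_j(\zeta)|$, where the $\ell_j$ are the Lagrange polynomials of the nodes. Finally,

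$$
\sum_j|\ell_j(\zeta)|\le\sum_{j=1}^N\frac{(\alpha N)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(2\alpha N)^{N-1}}{(N-1)!}\le(2e\alpha)^N. \qquad ∎
$$

We also need a local form of the Plancherel–Pólya sampling inequality.

**Lemma 3.3.** *Let $d\ge2$ be an integer, and let $f$ be holomorphic with $|f|\le Re^d$ on the closed disc $|x|\le3d$. Put $I_l=[l/8,(l+1)/8]$. Then, with an absolute constant $c$,*

$$
|f(0)|+|f'(0)|+|f''(0)|\le cR+c\sum_{I_l\subset[-d,d]}\frac{\min_{I_l}|f|}{1+l^2}.
$$

**Proof.** Let $P$ be the Taylor polynomial of $f$ of degree $d$. Cauchy's estimates give $|f-P|\le R$ for $|x|\le d$, and $|P(x)|\le\frac32Re^d(|x|/d)^d$ for $|x|\ge d$. With $\operatorname{sinc}x=\sin x/x$, put

$$
\Psi(x)=P(x)\operatorname{sinc}^2(x/2)\operatorname{sinc}^d(3x/d).
$$

This function is entire of exponential type at most 4. On the real line,

$$
|\Psi|\le\big(|f|\,1_{[-d,d]}+2R\big)\operatorname{sinc}^2(x/2).
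$$

Bernstein's inequality [1, Chapter 11] gives $\|\Psi^{(j)}\|_{L^1}\le4^j\|\Psi\|_{L^1}$. Summing $\int_{I_l}|\Psi|\le\frac18\min_{I_l}|\Psi|+\frac18\int_{I_l}|\Psi'|$ over $l$, we obtain $\|\Psi\|_{L^1}\le\frac14\sum_l\min_{I_l}|\Psi|$. Moreover $|\Psi^{(j)}(0)|\le\|\Psi^{(j+1)}\|_{L^1}$. The factor $\Psi/P$ is even, equals 1 at the origin, and has second derivative at most 16 in modulus there. The claim follows. ∎

Let $\Pi$ be the projection of $\mathbb R$ onto $[a,b]$. For $v\in[a,b]$ and $x\in\mathbb R$ define

$$
D(v,x)=\max_{v'\in[a,b]}\big(v'x-\tfrac12v'^2\big)-vx+\tfrac12v^2=\tfrac12(v-\Pi x)^2+|x-\Pi x|\,|v-\Pi x| . \tag{3.1}
$$

The following estimate does not depend on the number of junction points.

**Lemma 3.4.** *Let $\mathcal W$ be a union of consecutive cells, with $|\mathcal W|\le\rho$ and cell lengths at most $\kappa\rho$, where $\kappa\le1$. Let $\rho|q'|+\rho^2|q''|\le A$ on $\mathcal W$, and let $v$ be the nodal interpolant of $\Pi q$. Then*

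$$
\int_{\mathcal W}D(v,q)\,ds\le c\rho\min\{\kappa^3A^2,\kappa^2A\}.
$$

**Proof.** Put $H(t)=\min\{t^2,t\}$. We have

$$
D(\Pi x',x)=\int_{x'}^x(\Pi\xi-\Pi x')\,d\xi\le cH(|x-x'|).
$$

Let $\ell$ be the nodal interpolant of $q$, so that $|q-\ell|\le\kappa^2A$. Say that a cell *crosses* the level $\xi\in\{a,b\}$ if $q>\xi$ at exactly one of its end points.

On a cell crossing neither level, $v=\Pi\ell$, and hence $D(v,q)\le cH(\kappa^2A)$. On a crossing cell, each value of $v$ is a value of $\Pi\ell$ on that cell. There $D(v,q)\le cH(\kappa^2A)+cH(z)$, where $z$ is the modulus of the increment of $\ell$ over the cell.

On successive cells crossing a fixed level, the slopes of $\ell$ alternate in sign. They are values of $q'$, so the sum of their moduli is at most $\max|q'|+\int_{\mathcal W}|q''|\le2A/\rho$. Thus $\sum z\le4\kappa A$ and $\sum H(z)\le H(4\kappa A)$. The integral is therefore at most $c\rho H(\kappa^2A)+c\kappa\rho H(\kappa A)$. ∎

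The last lemma shows that $\bar u-u^\dagger$ has small averages over short intervals near the final time. The averaging kernel is of the type used in [10]. Put $s_*=\Lambda^{-2\gamma/(\gamma-3)}$ and, for $0<s\le T$,

$$
r_*(s)=\begin{cases}s&\text{if }s<s_*,\\ s\max\{1/\Lambda,\,s/T\}^{1/2}&\text{if }s\ge s_*.\end{cases}
$$

**Lemma 3.5.** *Assume (R), and let $w=\bar u-u^\dagger$, extended by zero to $\mathbb R$. For each $s\in(0,T]$ there is a random variable $Z$ with values in $[0,c\,r_*(s)]$ such that $|\mathbb E\,w(t-Z)|\le\eta/2$ for all $t\le s$.*

**Proof.** If $s<s_*$, or $s>1/40$, or $\Lambda$ is below a fixed bound, then $s\le c\,r_*(s)$ and we take $Z=2s$. Otherwise put

$$
N=\big\lfloor\min\{\Lambda/10,\ 1/(40s)\}\big\rfloor\ge1,\qquad d=\big\lfloor(40Ns)^{-1/2}\big\rfloor\ge1 .
$$

Let $X$ be a sum of independent exponential variables with rates $\lambda_{dj}$, $N<j\le2N$. Then $\mathbb EX\ge N/\lambda_{2dN}\ge s$. The standard deviation of $X$ is at most $\sqrt N/\lambda_{dN}\le cs/\sqrt N\le c\,r_*(s)$. Its density is

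$$
\sum_j\alpha_j\lambda_{dj}e^{-\lambda_{dj}x},\qquad\alpha_j=\prod_{l\ne j}\frac{l^2}{l^2-j^2},
$$

where both indices run over $(N,2N]$. Since $|\alpha_j|\le\prod_{l\ne j}2N/|l-j|$, we have $\sum|\alpha_j|\le(4e)^N\le e^{\Lambda/4}$. Also $\lambda_{2dN}\le\Lambda/s_*$. By (2.3), for every $\theta\ge0$,

$$
|\mathbb E\,w(X-\theta)|=\Big|\sum_j\alpha_j\lambda_{dj}e^{-\lambda_{dj}\theta}\hat w(\lambda_{dj})\Big|\le c\,\Lambda s_*^{-1}e^{-\Lambda/4}\le\eta/4,
$$

because $\Lambda$ is large.

Let $\xi$ be $K$ standard deviations of $X$, and put $Z'=\mathbb EX+\xi-X$. Then $|\mathbb E\,w(t-Z')|\le\eta/4$ for $t\le s$. Let $Z$ be the projection of $Z'$ onto $[0,2\xi]$. By Chebyshev's inequality, $Z\ne Z'$ has probability at most $K^{-2}$. Since $|w|\le b-a$, a fixed large $K$ gives the claim. ∎

## 4. Error estimates

**Proof of Theorem 2.1.** We introduce a local frequency, a local wavelength, and the ratio of step size to wavelength:

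$$
\omega(s)=\min\{\Lambda,\sqrt{\Lambda T/s}\},\qquad\rho(s)=\frac s{\omega(s)},\qquad\kappa(s)=\frac{\omega(s)}n\Big(\frac Ts\Big)^{1/\gamma}.
$$

We have $\omega\ge1$ on $(0,T]$. The function $\kappa$ is decreasing, $\kappa(2s)\le2^{-1/\gamma}\kappa(s)$, and $\kappa(s_i)=\omega(s_i)/i$.

A small number $\kappa_0\in(0,1)$ will be fixed in the course of the proof. Constants $c$ do not depend on it, while $c_0$ may. Let $m$ be the least positive integer with $\kappa(s_m)\le\kappa_0$, using the formula for $s_i$ also when $i>n$. Put $\delta=s_m$. Since $m\ge2$, $\kappa(s_{m-1})>\kappa_0$ and $s_m\le2^\gamma s_{m-1}$, we get

$$
\delta\le c_0\min\big\{(\Lambda/n)^\gamma,\ (\Lambda/n^2)^{\gamma/(\gamma+2)}\big\}\le c_0\Theta^2. \tag{4.1}
$$

For the last step, note that the first entry is at most $\Lambda^{2+3/\gamma}n^{-3}$ if $n\ge\Lambda^{1+1/\gamma}$, and the second entry is otherwise.

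If $\delta>\min\{\tau,T/8\}$, then $\Theta$ is bounded below and the first assertion is trivial. This case cannot occur when $\Lambda/n^2$ is small. So assume $\delta\le\min\{\tau,T/8\}$. By (2.2), it suffices to prove $F(u_n)-F(\bar u)\le c_0\Theta^2$. We now have $n\ge m\ge1/\kappa_0$, and for $\delta\le s\le T$,

$$
\text{every cell meeting }[0,3s]\text{ has length at most }c\,\kappa(s)\rho(s)\le c\,\kappa_0\rho(s). \tag{4.2}
$$

*Step 1: Two dual inequalities.* Put $g=S(u^\dagger-u_n)/\nu$. Let $q=S^*g=\sum q_ke^{-\lambda_ks}$, defined for all $s\ge0$ by (2.1). The controls are bounded, so $\sum|q_k|\le c/\nu$.

By the discrete variational inequality, $u_n$ minimizes $\frac12\|v\|^2-(q,v)$ over $C_n$. Since $(q,u^\dagger-u_n)=\nu\|g\|^2$, this gives

$$
F(u_n)+\tfrac\nu2\|g\|^2\le\tfrac12\|v\|^2+(q,u^\dagger-v)\qquad(v\in C_n). \tag{4.3}
$$

For $r\ge0$ we have $q(\cdot+r)=S^*g_r$ with $\|g_r\|\le\|g\|$. Young's inequality yields

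$$
F(\bar u)+\tfrac\nu2\|g\|^2\ge\tfrac12\|\bar u\|^2+\big(q(\cdot+r),u^\dagger-\bar u\big). \tag{4.4}
$$

*Step 2: A complex bound for $q$.* Put $M=\sum_i|(q,e_i)|$. Let $I\subset[0,T]$ be an interval at least 8 times as long as each cell meeting it. The hat functions supported in $I$ have total integral at least $|I|/2$. Hence

$$
\min_I|q|\le\frac2{|I|}\sum_{\operatorname{supp}e_i\subset I}|(q,e_i)|. \tag{4.5}
$$

We claim that

$$
|q(\zeta)|\le(1+M)e^{c\,\omega(s)}\qquad\text{for }|\zeta-s|\le s/2,\quad\delta\le s\le T/2. \tag{4.6}
$$

For $s\le T/\Lambda$ this follows from $|q|\le c/\nu$. Otherwise let $N=\lceil\sqrt{\Lambda/s}\rceil\le c\,\omega(s)$ and $P=\sum_{k<N}q_ke^{-\lambda_k\zeta}$. For $\operatorname{Re}\zeta\ge s/4$ we have $|q-P|\le c\nu^{-1}e^{-\lambda_Ns/4}\le c$.

Divide $[s/4,s/2]$ into $2N$ equal intervals. By (4.2), inequality (4.5) applies to them if $\kappa_0$ is small. In every second interval choose a point $x_j$ with $|q(x_j)|\le cMN/s\le cM\omega(s)^3$. Lemma 3.2 with $d=s/(8N)$ and $\alpha=10$ now gives (4.6).

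*Step 3: Uniform bounds.* Let $\mathfrak m$ be a measure on $[0,T]$ with the following property: $\min_I|q|\le c+c\,\mathfrak m(I)/|I|$ for every interval $I\subset[0,T]$ at least 16 times as long as each cell meeting it.

For $\delta\le s\le T/2$, apply Lemma 3.3 to $f(x)=q(s+xs/(6d))$, with $R=1+M$ and $d=\lceil c\,\omega(s)\rceil$. Its hypothesis is (4.6). The intervals $I_l$ correspond to intervals of length $\asymp\rho(s)$, to which the property of $\mathfrak m$ applies if $\kappa_0$ is small. With $\rho=\rho(s)$ we obtain

$$
|q(s)|+\rho|q'(s)|+\rho^2|q''(s)|\le c(1+M)+c\int_{[s/2,2s]}\frac{\rho\,d\mathfrak m(t)}{\rho^2+(s-t)^2}. \tag{4.7}
$$

First take the measure with masses $|(q,e_i)|$ at the nodes $s_i$, which is admissible by (4.5). Integrating (4.7), and using $\rho(s)\asymp\rho(t)$ for $t\in[s/2,2s]$, we get $\|q\|_{L^1(\delta,T/2)}\le c(1+M)$. By Lemma 3.1, the functions $q,q',q''$ are bounded by $c(1+M)$ on $[T/4,\infty)$.

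Now insert $v=\sum_i\big(u^\dagger(s_i)+\eta\operatorname{sgn}(q,e_i)\big)e_i$ into (4.3), whose left side is nonnegative. The interpolation error of $u^\dagger$ vanishes on $[0,\delta]$ and is at most $c/n$ elsewhere. Therefore $\eta M\le c+c(1+M)/n$. Since $1/n\le\kappa_0$, we conclude for small $\kappa_0$ that

$$
M+\|q\|_{L^1(\delta,T)}+\sup_{s\ge T/4}\big(|q|+|q'|+|q''|\big)\le c. \tag{4.8}
$$

*Step 4: Translation.* Define $v\in C_n$ by

$$
v(s_i)=\begin{cases}u^\dagger(s_i)+\eta\operatorname{sgn}(q,e_i)&i<m,\\ u^\dagger(s_m)&i=m,\\ \Pi q(s_i)&i>m,\end{cases}\qquad\text{and put}\qquad\mathcal E=\int_\delta^TD(v,q)\,ds<\infty .
$$

We use the identity $\frac12v^2+x(u^\dagger-v)=D(v,x)-D(u^\dagger,x)+\frac12(u^\dagger)^2$. Subtracting (4.4) from (4.3) gives

$$
F(u_n)-F(\bar u)\le\int_0^T\big[D(v,q)-D(u^\dagger,q)\big]ds+\int_r^{T+r}\big[D(u^\dagger(s-r),q(s))-D(\bar u(s-r),q(s))\big]ds .
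$$

As $u^\dagger$ is affine on $[0,\delta]$, the part of the first integral over $(0,\delta)$ is at most $c\delta-\eta\sum_{i<m}|(q,e_i)|$. For $\delta\le r\le T$, the Lipschitz continuity of $u^\dagger$ and (4.8) give

$$
\int_r^{T+r}D(u^\dagger(s-r),q(s))\,ds\le\int_r^TD(u^\dagger,q)\,ds+cr.
$$

Hence, for $\delta\le r\le T$,

$$
F(u_n)-F(\bar u)+\eta\sum_{i<m}|(q,e_i)|+\int_\delta^rD(u^\dagger,q)\,ds+\int_r^{T+r}D(\bar u(s-r),q(s))\,ds\le\mathcal E+cr. \tag{4.9}
$$

All four terms on the left are nonnegative. In particular $F(u_n)-F(\bar u)\le\mathcal E+c\delta$, and it remains to bound $\mathcal E$.

*Step 5: The excess of $q$ over the box.* Put $\mu=|q-\Pi q|$, $\varsigma=\operatorname{sgn}(q-\Pi q)$ and $w=\bar u-u^\dagger$, the last extended by zero. Where $\mu>0$, the value $\Pi q$ is $a$ or $b$. So (3.1) and (4.9) imply

$$
\int_\delta^s\mu(t)\big(\eta-\varsigma(t)w(t-r)\big)dt\le\mathcal E+cr\qquad(\delta\le s\le T,\ r\ge\delta).
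$$

For $r>T$ this follows from (4.8) instead. Take $r=\delta+Z$ with $Z$ from Lemma 3.5, and take expectations. The left side becomes at least $\frac\eta2\int_\delta^s\mu$.

From now on, $\mathfrak m$ is the measure with masses $|(q,e_i)|$ at the nodes $s_i$, $i<m$, and with density $\mu$ on $[\delta,T]$. Using (4.9) with $r=\delta$ for the point masses, we have shown

$$
\mathfrak m([0,s])\le c\big(\mathcal E+\delta+r_*(s)\big)\qquad(\delta\le s\le T). \tag{4.10}
$$

This measure is admissible in Step 3. Indeed, if half of $I$ lies in $[0,\delta]$, use (4.5) on that part. Otherwise use $|q|\le c+\mu$ on $I\cap[\delta,T]$. Thus (4.7) holds for $\mathfrak m$, with $M\le c$.

*Step 6: Summation.* Let $s$ run through the numbers $2^l\delta<T/4$, $l\ge0$. Write $\kappa,\rho,\omega,r_*$ for the values at $s$. Put $M_s=\mathfrak m([0,6s])$, so that $M_s\le c(\mathcal E+\delta+r_*)$ by (4.10).

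Consider the cells, other than $[s_m,s_{m+1}]$, whose left end point lies in $[s,\min\{2s,T/4\})$. For small $\kappa_0$ they are contained in $[s,\min\{3s,T/2\}]$. Group them into consecutive windows $\mathcal W$ of length at most $\rho$, all but the last of length at least $\rho/2$. There are at most $c\,\omega$ windows.

By (4.2) and (4.7), Lemma 3.4 applies on $\mathcal W$ with $c\kappa$ in place of $\kappa$ and with $A=c(1+A_{\mathcal W})$, where

$$
A_{\mathcal W}=\int_{[0,6s]}\frac{\rho\,d\mathfrak m(t)}{\rho^2+\operatorname{dist}(t,\mathcal W)^2},\qquad\sum_{\mathcal W}A_{\mathcal W}\le\frac{cM_s}\rho .
$$

These cells therefore contribute to $\mathcal E$ at most

$$
c\kappa^3s+c\min\{\kappa^3M_s^2/\rho,\ \kappa^2M_s\}\le c\kappa^2(\mathcal E+\delta)+cX_s,
$$

where

$$
X_s=\min\big\{\kappa^3s\,(1+\omega r_*^2/s^2),\ \kappa^2s\big\}.
$$

To see the inequality, distinguish the cases $r_*\le\mathcal E+\delta$ and $r_*>\mathcal E+\delta$, and recall that $r_*\le s$.

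On $[s_m,s_{m+1}]$ we use $D(v,q)\le c(1+|q|)$ and (4.7). This cell contributes at most $c\kappa_0(\delta+M_\delta)\le c\kappa_0(\mathcal E+\delta)$. The cells with left end point in $[T/4,T]$ contribute at most $cn^{-3}$, by (4.8) and Lemma 3.4 with $\rho=T$.

Since $\sum_s\kappa(s)^2\le c\kappa_0^2$, we can now fix $\kappa_0$ so small that all multiples of $\mathcal E$ are absorbed. This leaves

$$
\mathcal E\le c\Big(\delta+n^{-3}+\sum_sX_s\Big).
$$

The first entry in the definition of $X_s$ gives

$$
X_s\le cn^{-3}\cdot\begin{cases}\Lambda^4s^{1-3/\gamma}&s<s_*,\\ \Lambda^3s^{1-3/\gamma}&s_*\le s\le T/\Lambda,\\ \Lambda^2s^{-3/\gamma}&s\ge\max\{s_*,T/\Lambda\}.\end{cases}
$$

The sums are geometric, and $s_*^{1-3/\gamma}=\Lambda^{-2}$. Hence $\sum X_s\le c\Lambda^{2+3/\gamma}n^{-3}$.

The second entry gives $X_s\le c\min\{s,\Lambda n^{-2}s^{-2/\gamma}\}$. Hence also $\sum X_s\le c(\Lambda/n^2)^{\gamma/(\gamma+2)}$. Together with (4.1) and $n^{-3}\le\Theta^2$, this proves $\mathcal E+\delta\le c_0\Theta^2$. ∎

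**Remark.** Suppose that $u^\dagger$ satisfies (R) except for being affine near $s=0$, and that $u^\dagger\in C^2[0,T]$. In Steps 1–6, affinity was needed only on $[0,\delta]$, and the constants did not depend on $\tau$. For $\delta\le T/8$, replace $u^\dagger$ on $[0,\delta]$ by its chord. By (2.1), this changes the target by at most $c\delta^{11/4}$. Both $\bar u$ and $u_n$ depend on the target with Lipschitz constant $\nu^{-1/2}$. For $\gamma=4$ we obtain

$$
\|\bar u-u_n\|\le c\Lambda^{11/8}n^{-3/2}+c\nu^{-1/2}(\Lambda/n)^{11}.
$$

So the logarithmic bound persists in this case for $\nu\ge n^{-18}$.

**Remark.** Some reachability assumption is necessary. Suppose that $y_d$ is unreachable in $C$, and that the boundary trace of the adjoint state for $\nu=0$ has a simple zero in $(0,T)$. As $\nu\to0$, the final states converge in $Y$, so the adjoint traces converge in $C^1$ near this zero. By the projection formula, $\bar u$ then passes from one bound to the other within an interval of length $O(\nu)$. For $n=\lfloor\epsilon/\nu\rfloor$ with a small fixed $\epsilon$, every element of $C_n$ has distance at least $n^{-1/2}/c$ from $\bar u$. The constant in (1.3) is thus at least $1/(c\nu)$.

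## 5. The test example

Throughout this section the data are (2.4). By (2.1), $Su=y_d$ means

$$
\hat u(0)=\tfrac13,\qquad\hat u(\lambda_k)=-1/\lambda_k\quad(k\ge1). \tag{5.1}
$$

As is classical for such moment problems (cf. [7]), we use the Blaschke product

$$
B(\zeta)=\prod_{k\ge1}\frac{\lambda_k-\zeta}{\lambda_k+\zeta}=\frac{\sin\sqrt\zeta}{\sinh\sqrt\zeta},\qquad|B'(\lambda_k)|=\frac1{2k\pi\sinh k\pi}.
$$

Poisson's summation formula reads

$$
1+2\sum_{k\ge1}(-1)^k\cos(k\pi x)e^{-\lambda_ks}=(\pi s)^{-1/2}\sum_{j\in\mathbb Z}e^{-(2j+1-x)^2/(4s)}.
$$

Averaging it over the segment from $x=-i$ to $x=i$ gives

$$
\beta_0(s):=1+\sum_{k\ge1}\alpha_ke^{-\lambda_ks}=2\operatorname{Im}\sum_{j\ge0}\operatorname{erfc}\frac{2j+1-i}{2\sqrt s},\qquad\alpha_k=(-1)^k\frac{2\sinh k\pi}{k\pi}.
$$

For $\operatorname{Re}\xi\ge0$ we have $|\operatorname{erfc}\xi|\le|e^{-\xi^2}|$. So the second series gives $|\beta_0|\le2\sum_je^{-j(j+1)}<2.3$ on $(0,1]$. The first gives $|\beta_0-1|<10^{-3}$ on $[1,\infty)$.

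Termwise transformation of the second series yields $\hat\beta_0=B/\zeta$. In particular, $\int_0^\infty(\beta_0-1)\,ds=B'(0)=-\frac13$. For $k\ge1$ put

$$
\beta_k(s)=\beta_0(s)-\lambda_k\int_0^\infty e^{-\lambda_kr}\beta_0(s+r)\,dr .
$$

Then $|\beta_k|\le4.6$ and $\hat\beta_k=B/(\zeta-\lambda_k)$. Consequently $|\hat\beta_k(\zeta)|\le1/|\zeta+\lambda_k|$ for $\operatorname{Re}\zeta>0$.

**Lemma 5.1.** *Assumption (R) holds with $u^\dagger=-1$ on $[0,0.04]$. Moreover, there is $u_0\in C$ with $Su_0=y_d$ such that, with $w_0=u_0-u^\dagger$:*

*(i) $|\hat w_0(\zeta)|\le c/|\zeta|$ for $\operatorname{Re}\zeta>0$;*

*(ii) $|\hat w_0(x)|\ge|B(x)|/(2x)$ for $x=(l+\frac12)^2\pi^2$ and all large integers $l$;*

*(iii) $\|\bar u-u_0\|^2\le c/\Lambda$.*

**Proof.** Let $\chi$ be either the point mass at $0$ or the uniform probability measure on $[0.04,0.08]$. For $d_0\in[1,2]$, consider the following equation for $W\in L^\infty(0,\infty)$:

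$$
W=\sum_{k\ge0}d_k\,\chi*\beta_k,\qquad d_k=\frac1{B'(\lambda_k)\hat\chi(\lambda_k)}\int_T^\infty(W-1)e^{-\lambda_ks}ds\quad(k\ge1).
$$

For $k\ge1$ we have $|d_k|\le|\alpha_k|e^{-1.5\lambda_k}\|W-1\|_\infty$, and $\sum_{k\ge1}|\alpha_k|e^{-1.5\lambda_k}<3\cdot10^{-6}$. By the contraction principle there is a unique solution. It depends continuously on $d_0$ and satisfies

$$
\|W\|_\infty\le4.7,\qquad\|W-d_0\chi*\beta_0\|_\infty<10^{-3},\qquad\sum_{k\ge1}|d_k|<10^{-4}.
$$

Since $\hat W(\lambda_k)=d_k\hat\chi(\lambda_k)B'(\lambda_k)$, the restriction $u$ of $W-1$ to $(0,T)$ satisfies (5.1) for $k\ge1$. The remaining condition is $\int_0^TW=T+\frac13$. As $\int_0^T\chi*\beta_0\in[1.16,1.25]$, it holds for some $d_0\in(1,2)$. Also $|u|\le5.7$.

The uniform measure yields a Lipschitz control $u^\dagger$ equal to $-1$ on $[0,0.04]$, which proves (R). The point mass yields $u_0$. From now on $W$ and $d_k$ refer to the point mass, so that

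$$
\hat W(\zeta)=B(\zeta)\sum_{k\ge0}\frac{d_k}{\zeta-\lambda_k},\qquad|\hat W(\zeta)|\le\frac c{|\zeta|}.
$$

The function $W-w_0$ vanishes on $(0,0.04)$ and has bounded variation on $(0,\infty)$. Its transform is therefore bounded by $ce^{-0.04\operatorname{Re}\zeta}/|\zeta|$, which proves (i).

At the points in (ii) we have $|B(x)|=1/\sinh\sqrt x$ and $|x/(x-\lambda_k)|\le1+\lambda_k$. By dominated convergence, $x\hat w_0(x)/B(x)\to\sum d_k>0.99$. This proves (ii).

For (iii), note that $W$ is a series in the functions $e^{-\lambda_ks}$ with coefficients $O(e^{k\pi})$. Hence, with $r=2/\Lambda$, we have $W(\cdot+r)-1=S^*g$ for some $g$ with

$$
\|g\|^2\le c\sum_ke^{2k\pi-2\lambda_kr}\le ce^{1/r}(1+r^{-1/2}).
$$

It follows that $\nu\|g\|^2\le c/\Lambda$. Young's inequality gives $F(\bar u)\ge(S^*g,u_0)-\frac12\|S^*g\|^2-\frac\nu2\|g\|^2$. With $F(u_0)=\frac12\|u_0\|^2$ and (2.2), we get

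$$
\|\bar u-u_0\|^2\le\|W(\cdot+r)-W\|^2+\nu\|g\|^2 .
$$

Since $|(1-e^{-r\zeta})\hat W(\zeta)|\le c\min\{r,1/|\zeta|\}$, Plancherel's theorem bounds the first term by $cr$. ∎

The next lemma is the reason for the lower bound. A very small residual forces a control with few pieces near the final time to act as if it were delayed.

**Lemma 5.2.** *For every $M_0>0$ there is $K_0$ with the following property. Let $0<\delta\le0.04$, and let $N$ be an integer with $N\delta\ge K_0$. Let $v\in C$ be continuous and piecewise linear on $[0,\delta]$, with at most $N-2$ pieces there. If $\|Sv-y_d\|\le M_0e^{-\lambda_N\delta}$, then $\|v-u_0\|\ge\sqrt\delta/K_0$.*

**Proof.** Put $w=v-u^\dagger$ and $Q=\lambda_N\delta$. Then $Q\ge\pi^2K_0N$ and $1/\delta\le N$. Constants $c$ may depend on $M_0$, but not on $K_0$.

Two integrations by parts on $[0,\delta]$ give

$$
|\zeta^2\hat w(\zeta)-P(\zeta)|\le c|\zeta|^2e^{-\delta\operatorname{Re}\zeta}\quad(\operatorname{Re}\zeta\ge1),\qquad P(\zeta)=w(0)\zeta+\sum_jp_je^{-\zeta\xi_j}.
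$$

Here $\xi_j$ runs over the at most $N-1$ break points, including $0$ and $\delta$. Since $\zeta=\lim_{\epsilon\to0}(1-e^{-\epsilon\zeta})/\epsilon$, Lemma 3.2 applies to $P$. Use the nodes $\lambda_{N+1},\dots,\lambda_{2N}$, where $|\hat w|\le M_0e^{-Q}$, with $d=2\pi^2N$ and $\alpha=6$. We obtain

$$
|\hat w|\le e^{cN-Q}\qquad\text{on the disc }\Omega=\{|\zeta-8\lambda_N|\le4\lambda_N\}.
$$

Put $\tilde w=w-\sum_{k=1}^N\hat w(\lambda_k)\beta_k/B'(\lambda_k)$. Then $\|\tilde w-w\|_{L^2(0,\infty)}\le e^{cN-Q}$. The transform of $\tilde w$ vanishes at $\lambda_1,\dots,\lambda_N$ and is still bounded by $e^{cN-Q}$ on $\Omega$.

Let $B_N$ be the product of the first $N$ factors of $B$. Let $h$ and $h_0$ be the transforms of $\tilde w$ and $w_0$ divided by $B_N$. Division by $B_N$ preserves the Hardy space norm and the bound in Lemma 5.1 (i). With $\varepsilon=\|\tilde w-w_0\|_{L^2(0,\infty)}$, it follows that

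$$
|h_0(\zeta)|\le c/|\zeta|,\qquad|h(\zeta)-h_0(\zeta)|\le\varepsilon/\sqrt{2\operatorname{Re}\zeta}. \tag{5.2}
$$

We show that $\varepsilon\ge\sqrt\delta/c$, and may assume $\varepsilon\le\sqrt\delta$. Then $|h|\le c_1\delta$ for $\operatorname{Re}\zeta\ge1/\delta$. On $\Omega$ we have $|B_N|\ge(3/5)^N$, so $|h|\le c_1\delta e^{-Q/2}$ there if $K_0$ is large.

The Green function

$$
\Gamma(\zeta)=\ln\Big|\frac{\zeta+8\lambda_N-2/\delta}{\zeta-8\lambda_N}\Big|
$$

vanishes on $\operatorname{Re}\zeta=1/\delta$ and is at most 2 on $\partial\Omega$. The maximum principle gives $|h|\le c_1\delta e^{-Q\Gamma/4}$ in the half-plane outside $\Omega$. For real $x\in[1/\delta,4\lambda_N]$ we have $\Gamma(x)\ge(x-1/\delta)/(4\lambda_N)$. Hence

$$
|h(x)|\le c_1\delta\,e^{-(\delta x-1)/16}.
$$

Choose $x=(l+\frac12)^2\pi^2\in[K_1/\delta,2K_1/\delta]$. Here the constant $K_1$ is so large that such a point exists, Lemma 5.1 (ii) applies, and $|h(x)|\le1/(8x)$. If $K_0\ge2K_1$, then $x\le N$, and

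$$
\frac{B(x)}{B_N(x)}\ge1-2x\sum_{k>N}\lambda_k^{-1}\ge\frac12 .
$$

Thus $|h_0(x)|\ge1/(4x)$, and (5.2) gives $\varepsilon\ge\sqrt\delta/(8\sqrt{K_1})$. Finally $\|v-u_0\|\ge\varepsilon-e^{cN-Q}$, and the last term is negligible for large $K_0$. ∎

**Proof of Theorem 2.2.** Assumption (R) was verified in Lemma 5.1. Put $\Lambda'=\min\{\Lambda,n^2/K_2\}$ with a large constant $K_2$, and let $n$ be so large that $\Lambda'\ge1$.

Comparing optimal values for two parameters shows that the residual $\|Su_n-y_d\|$ is nondecreasing in $\nu$. Apply Theorem 2.1 and (2.3) with the parameter $e^{1-\Lambda'}\ge\nu$. This gives $\|Su_n-y_d\|\le M_0e^{-\Lambda'/2}$, with $M_0$ independent of $K_2$.

Let $m$ be the largest integer with $\lambda_{m+2}s_m\le\Lambda'/2$, and put $N=m+2$ and $\delta=s_m$. For large $n$ we have $m\ge1$ and $m^{\gamma+2}\asymp\Lambda'n^\gamma$. Therefore

$$
\delta\asymp(\Lambda'/n^2)^{\frac\gamma{\gamma+2}},\qquad(N\delta)^2\asymp\Lambda'\delta\asymp\big(\Lambda'\,n^{-\frac\gamma{\gamma+1}}\big)^{\frac{2\gamma+2}{\gamma+2}},
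$$

with constants independent of $K_2$. Fix $K_2$ so that $\delta\le0.04$. If $n\ge K$ and $\Lambda\ge Kn^{\gamma/(\gamma+1)}$ with $K$ large, then $N\delta$ and $\Lambda\delta$ are as large as we wish. Lemmas 5.2 and 5.1 (iii) now give

$$
\|u_n-\bar u\|\ge\sqrt\delta/K_0-c\Lambda^{-1/2}\ge\sqrt\delta/(2K_0). \qquad ∎
$$

**Proof of Corollary 2.3.** The upper bound is Theorem 2.1. For the lower bound take $n=\lfloor(\Lambda/K)^{1+1/\gamma}\rfloor$. For small $\nu$, Theorem 2.2 gives $\|\bar u-u_n\|\ge\Lambda^{-1/2}/c$, and $n^{3/2}\Lambda^{-1/2}\asymp\Lambda^{1+3/(2\gamma)}$.

If $\Lambda/n^2\to0$, the error tends to zero by Theorem 2.1. If $\Lambda/n^2$ is bounded below along a subsequence, so is the error, by Theorem 2.2. ∎

**Remark.** In the norm $\|u\|+\nu^{-1/2}\|Su\|$, no choice of grid removes the logarithm for the data (2.4). Let $v\in C$ be continuous and piecewise linear on an arbitrary grid with $n=\lfloor\Lambda/K\rfloor$ cells. Put $N=n+2$ and $\delta=\Lambda/(2\lambda_N)$, so that $N\delta\asymp K$ and $\Lambda\delta\asymp K^2$.

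Take $K$ large and then $\Lambda$ large. Either $\|S(v-\bar u)\|>\sqrt\nu$, or (2.3) and Lemmas 5.1 and 5.2 give $\|v-\bar u\|\ge\Lambda^{-1/2}$. In both cases the error in this norm is at least $\Lambda n^{-3/2}/c$. The exponent $1+3/(2\gamma)$ of Theorem 2.1 approaches this barrier as $\gamma\to\infty$.
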